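\documentclass[11pt, final]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator*{\Min}{Min}
\DeclareMathOperator*{\Max}{Max}

\title{Exponential lower bounds for replacing the ordering cone of a linear vector optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract.} Bo\c t, Grad and Wanka extended Isermann's theorem on linear vector optimization problems from the nonnegative orthant to all nontrivial pointed closed convex ordering cones. Their result implies that the efficient set of such a problem with $n$ variables, if nonempty, is the Pareto set of at most $2^n$ linear objectives. We show that an exponential bound is unavoidable. For every nonpolyhedral semialgebraic ordering cone, for instance the circular cone in $\R^3$, there are problems with $2\ell+1$ variables that need $2^\ell$ linear objectives, even to reproduce the efficient set up to a homeomorphism. Nonpolyhedrality alone does not suffice, since for one nonpolyhedral cone $O(n^2)$ objectives are always enough. We then keep the feasible set, but allow any linear objective and any polyhedral ordering cone described with auxiliary variables. For the Lorentz cone and rational data a description of polynomial size exists. For the Loewner order on $d\times d$ matrices we construct a problem with $O(d^8)$ variables that requires $2^{\Omega(d)}$ inequalities.

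\section{Introduction and preliminaries}

We write $\inte$, $\cl$ and $\conv$ for interior, closure and convex hull, and $\|\cdot\|$ for the Euclidean norm. An \textit{ordering cone} is a pointed closed convex cone $K\subseteq\R^k$ other than $\{0\}$. Its dual cone is $K^*$, and $K^{*0}=\{\lambda:\lambda^Ty>0\ \forall y\in K\backslash\{0\}\}$. The latter set equals $\inte K^*$ and is dense in $K^*$. The \textit{Lorentz cone} is $\{(\tau,u)\in\R\times\R^{k-1}:\|u\|\leq\tau\}$. The cone $\Sy^d_+$ of positive semidefinite symmetric $d\times d$ matrices induces the \textit{Loewner order}. For $t\geq3$, a \textit{star with $t$ legs} is a union of $t$ nondegenerate segments that have one common endpoint and are otherwise disjoint.

Given an ordering cone $K\subseteq\R^k$ and data $L\in\R^{k\times n}$, $A\in\R^{m\times n}$, $b\in\R^m$, we study the problem
$$(P)\hspace{0.3cm}\Min_{x\in{\cal A}}Lx,\qquad {\cal A}=\{x\in\R^n_+:Ax=b\}.$$
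A point $\bar x\in{\cal A}$ is \textit{efficient} if $L\bar x-Lx\in K\backslash\{0\}$ for no $x\in{\cal A}$, and the set of these points is $\Eff({\cal A},L,K)$. We use the same notation for other polyhedra. By passing to slack variables, a problem over a polytope defined by $n$ inequalities becomes a problem $(P)$ with $n$ variables. When $K=\R^q_+$ we speak of a \textit{Pareto problem with $q$ objectives}.

For a cost vector $c$ let $\Opt(c)$ be the set of minimizers of $c^Tx$ over the feasible set, and let $\Opt(W)=\bigcup_{c\in W}\Opt(c)$. If $x\in{\cal A}$ has support $I$, complementary slackness reads
\begin{equation}\label{CS}
x\in\Opt(c)\iff\exists z\in\R^m:\ c-A^Tz\in\R^n_+\mbox{ and }(c-A^Tz)_i=0\ \forall i\in I.
\end{equation}

Isermann \cite{Is} proved that the efficient solutions of a Pareto problem are the minimizers of the weighted sums with positive weights. Using a separation lemma from \cite{H5}, Bo\c t, Grad and Wanka \cite{BGW} obtained the corresponding statement for every ordering cone. From it they derived strong duality between $(P)$ and
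$$(D)\hspace{0.3cm}\Max\big\{Ub+v:\ (\lambda,U,v)\in K^{*0}\times\R^{k\times m}\times\R^k,\ \lambda^Tv=0,\ (L-UA)^T\lambda\in\R^n_+\big\}.$$
Since ${\cal A}$ has finitely many faces, only finitely many weights $\lambda$ are needed for a given problem. One may therefore hope to improve these results to a reduction of moderate size, which replaces $K$ by an orthant, or at least by a polyhedral cone, and preserves the efficient set.

For polyhedral $K$ two reductions are known. The classical one uses an objective for each inequality defining $K$ (see \cite{Yu}, and \cite{WS} for a recent application). Redundant objectives can then be deleted \cite{GL}. L\"ohne and Wei\ss ing \cite{LW} need only $k+1$ objectives, because they move the description of the cone into the constraints. For nonpolyhedral cones the closest results we know concern approximation. Ben-Tal and Nemirovski \cite{BN} approximate the Lorentz cone by small linear systems with auxiliary variables, while \cite{BFPS,Fa,SP} give lower bounds for approximating the semidefinite cone. These bounds do not by themselves answer our question. A replacement for $K$ has to reproduce only finitely many faces of one polyhedron, and it may use another objective and another image space.

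In Section 2 we count objectives. The worst case is $2^{\Theta(n)}$ for every nonpolyhedral semialgebraic ordering cone, and the obstruction is topological. The worst case is bounded exactly for polyhedral cones, and it is $O(n^2)$ for a certain nonpolyhedral cone. In Section 3 the new cone may be described with auxiliary variables. This removes the obstruction for the Lorentz cone with rational data, but not for the Loewner order. The main step there is a construction of problems whose efficient set forces every replacement to contain an approximate description of $K^*$.

\section{The number of objectives needed for $(P)$}

We start from the result of \cite{BGW} mentioned above.\medskip

{\bf Lemma 1.} (cf. \cite[Theorem 1 and Remark 1]{BGW}) {\it For every polyhedron ${\cal A}$, matrix $L$ and ordering cone $K$ one has $\Eff({\cal A},L,K)=\Opt(L^TK^{*0})$.}\medskip

If $(P)$ has an efficient solution, let $q(P)$ be the least $q\geq1$ such that
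$$\Eff({\cal A},L,K)=\Eff({\cal A},C,\R^q_+)\quad\mbox{for some }C\in\R^{q\times n}.$$
No relation between $C$ and $L$ is required. Let $q_K(n)$ be the largest value of $q(P)$ over such problems with ordering cone $K$ and at most $n$ variables.\medskip

{\bf Theorem 1.} {\it For every ordering cone $K$ one has $q_K(n)\leq\binom{n}{\lfloor n/2\rfloor}$.}\medskip

{\bf Proof.} Let $I_1,\dots,I_q$ be the inclusion-maximal supports of efficient solutions. By Sperner's theorem, $q\leq\binom{n}{\lfloor n/2\rfloor}$. Lemma 1 gives $\lambda_i\in K^{*0}$ such that $\Opt(L^T\lambda_i)$ contains a point with support $I_i$. By \eqref{CS}, these $q$ sets cover the efficient set.

Let $\bar\lambda$ be the mean of the $\lambda_i$. Put $\mu_i=\lambda_i+\varepsilon(\lambda_i-\bar\lambda)$, with $\varepsilon>0$ so small that all $\mu_i$ lie in $K^{*0}$. The $\mu_i$ also have mean $\bar\lambda$, so $\lambda_i=(\mu_i+\varepsilon\bar\lambda)/(1+\varepsilon)$ is a combination of $\mu_1,\dots,\mu_q$ with all coefficients positive. Conversely, every such combination lies in $K^{*0}$. By Lemma 1, the Pareto problem with objectives $\mu_i^TLx$ has the same efficient set as $(P)$.\fin

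A large number of efficient faces gives no lower bound, since two objectives can already produce exponentially many efficient edges \cite{Mu}. We count the endpoints of the efficient set instead.\medskip

{\bf Lemma 2.} {\it If the efficient set of a Pareto problem with $q$ objectives over a polyhedron is homeomorphic to a star with $t$ legs, then $q\geq t$.}\medskip

{\bf Proof.} Let $C$ be the objective matrix and $G=\inte\R^q_+$. The efficient set $E=\Opt(C^TG)$ is a union of faces. It is compact and contains no face of dimension two or more. Hence $E$ is a tree formed by vertices and bounded edges of the polyhedron, and it has $t$ leaves. Each edge of $E$ equals $\Opt(C^T\lambda)$ for some $\lambda\in G$, because its midpoint is efficient.

Fix a leaf $v$ with neighbor $v'$, and put
$$g_v=C(v-v'),\qquad G_v=\{\lambda\in G:\lambda^Tg_v<0\}.$$
The vertex $v'$ lies on a second edge of $E$. A weight $\lambda$ whose optimal set is this edge satisfies $\lambda^Tg_v>0$, so $g_v\neq0$. A weight $\lambda_0\in G$ whose optimal set is $[v,v']$ satisfies $\lambda_0^Tg_v=0$. Thus $g_v$ has a negative component.

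We claim that $\Opt(C^T\lambda)=\{v\}$ for all $\lambda\in G_v$. Let $\Delta$ contain one direction vector for each edge of the polyhedron leaving $v$, except for $[v,v']$. Suppose that $v$ is optimal for some $\lambda\in G$. Then the optimal set is $\{v\}$ or $[v,v']$, so
\begin{equation}\label{edge}
\lambda^TCw>0\quad\forall w\in\Delta.
\end{equation}
Conversely, if $\lambda\in G_v$ satisfies \eqref{edge}, then $v$ is the only minimizer. So the weights in $G_v$ for which $v$ is optimal form a relatively open and closed subset of $G_v$. This subset contains $\lambda_0-\varepsilon g_v$ for small $\varepsilon>0$. As $G_v$ is convex, the claim follows.

The sets $G_v$ are therefore pairwise disjoint. If the $i$-th component of $g_v$ is negative, then $G_v$ contains all points of $G$ close to the $i$-th unit vector. Hence no index $i$ serves two leaves, and $t\leq q$.\fin

The next lemma produces stars. Its hypothesis is of the same kind as the hiding set condition of Kaibel and Weltge \cite{KW}.\medskip

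{\bf Lemma 3.} {\it Let ${\cal A}$ be a polytope with vertices $0,v_1,\dots,v_t$, where $t\geq3$. Assume that $Lv_j\notin K$ for all $j$ and $Lv_i+Lv_j\in K\backslash\{0\}$ for all $i\neq j$. Then $\Eff({\cal A},L,K)$ is a star with the $t$ legs $[0,v_j]$.}\medskip

{\bf Proof.} For $\lambda\in K^{*0}$ at most one of the numbers $\lambda^TLv_j$ is nonpositive. Thus $\Opt(L^T\lambda)$ lies in one of the segments $[0,v_j]$.

Fix $j$. Since $Lv_j\notin K$, some element of $K^{*0}$ is negative on $Lv_j$. Likewise some element is negative on $Lv_i$ for an $i\neq j$, and this one is positive on $Lv_j$. By convexity, some $\lambda\in K^{*0}$ vanishes on $Lv_j$, and then $\Opt(L^T\lambda)=[0,v_j]$. In particular these segments are edges of ${\cal A}$, so they meet only at $0$. Lemma 1 completes the proof.\fin

Call $K$ \textit{curved} if there are $p_1,p_2,p_3\in\R^k$ with $p_1\neq0$, and a function $f(\xi)=\xi^2+o(\xi^2)$, such that for all $(\xi,\zeta)$ near $(0,0)$
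\begin{equation}\label{curved}
p_1+\xi p_2+\zeta p_3\in K\iff\zeta\geq f(\xi).
\end{equation}

{\bf Lemma 4.} {\it Every nonpolyhedral semialgebraic ordering cone is curved.}\medskip

{\bf Proof.} We work in the linear span of $K$. The boundary of $K$ is a topological hypersurface, and it is a finite disjoint union of connected smooth submanifolds \cite[Section 2.9]{BCR}. Those of top dimension are relatively open and have dense union. If all of them were flat, the boundary would lie in finitely many supporting hyperplanes, and $K$ would be polyhedral. So at some smooth boundary point $p_1\neq0$ the normal curvature in some tangent direction $p_2$ is nonzero. By convexity, \eqref{curved} holds with a suitable positive multiple $p_3$ of the inner normal.\fin

{\bf Theorem 2.} {\it Let $K$ be a curved ordering cone and $\ell\geq2$. There is a problem $(P)$ with ordering cone $K$, bounded feasible set and $2\ell+1$ variables such that $q(P)=2^\ell$. Moreover, no Pareto problem with fewer than $2^\ell$ objectives, over any polyhedron, has an efficient set homeomorphic to that of $(P)$.}\medskip

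{\bf Proof.} Put $\xi_0=0$ and consider the polytope of all $(\tau,\xi_1,\dots,\xi_\ell)$ satisfying the $2\ell+1$ inequalities
$$\tau\leq1,\qquad\pm\xi_i\leq\xi_{i-1}+2^{i-1}\tau\quad(i=1,\dots,\ell).$$
By induction, $|\xi_i|\leq(2^i-1)\tau$. So the polytope is a pyramid with apex $0$ over its section $\tau=1$. On this section $\xi_{i-1}+2^{i-1}\geq1$, and the two inequalities with index $i$ cannot both be active. The vertices of the section are therefore given by
$$\xi_i=\pm(\xi_{i-1}+2^{i-1})\quad(i=1,\dots,\ell).$$
Again by induction, $\xi_\ell$ maps these $2^\ell$ vertices bijectively onto the odd integers $j$ with $|j|<2^\ell$. Denote the vertex with $\xi_\ell=j$ by $v_j$. At each $v_j$ we have $\xi_i^2-\xi_{i-1}^2=2^i\xi_{i-1}+4^{i-1}$. Hence the linear function
$$\psi=\sum_{i=1}^\ell\big(2^i\xi_{i-1}+4^{i-1}\tau\big)$$
takes the value $j^2$ at $v_j$.

For $\eta>0$ define the objective by $\tau p_1+\eta\xi_\ell p_2+\eta^2(\psi-\tau/2)p_3$. Then
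$$Lv_j=p_1+\eta jp_2+\eta^2\Big(j^2-\frac12\Big)p_3.$$
For $i\neq j$ and $a=(i+j)/2$ we get
$$\frac{Lv_i+Lv_j}{2}=p_1+\eta ap_2+\eta^2\Big(a^2+\frac{(i-j)^2}{4}-\frac12\Big)p_3,$$
and the last bracket is at least $a^2+1/2$. By \eqref{curved}, the hypotheses of Lemma 3 hold for small $\eta$. The efficient set is thus a star with $2^\ell$ legs, and Lemma 2 gives the lower bounds. In standard form the maximal supports of efficient solutions correspond to the legs, so the proof of Theorem 1 gives $q(P)\leq2^\ell$.\fin

{\it Remark 1.} For the circular cone $\{y\in\R^3:y_1,y_3\geq0,\ y_2^2\leq y_1y_3\}$ one can take the unit vectors for $p_1,p_2,p_3$ and $\eta=1$. The base of the pyramid is a cube of Klee--Minty type. That deformed cubes can have planar shadows with $2^\ell$ vertices is well known (see \cite{Mu,AZ}).\medskip

{\bf Corollary 1.} {\it For every nonpolyhedral semialgebraic ordering cone $K$ and all $n\geq5$ one has $2^{\lfloor(n-1)/2\rfloor}\leq q_K(n)\leq2^n$.}\medskip

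The next two statements show what remains true without curvature.\medskip

{\bf Theorem 3.} {\it If the ordering cone $K$ is polyhedral, then $q_K$ is bounded. Otherwise $q_K(n)\geq n-1$ for all $n\geq4$.}\medskip

{\bf Proof.} If $K=\{y:My\in\R^q_+\}$, then $M$ is injective, and $C=ML$ gives the classical reduction with $q$ objectives.

Let $K$ be nonpolyhedral. Working in its span, we may assume that there is an $e\in\inte K$. By Straszewicz's theorem \cite[Theorem 18.6]{RC}, the cone $K^*$ has infinitely many exposed rays. Choose $y_1,\dots,y_{n-1}\in K$ exposing distinct ones. For $i\neq j$ the vector $y_i+y_j$ is positive on $K^*\backslash\{0\}$, so it lies in $\inte K$. For small $\delta>0$ the vectors $y_j-\delta e$ lie outside $K$ and have pairwise sums in $\inte K$. Take them as the images of the nonzero vertices of a simplex with $n$ facets and a vertex at $0$, and apply Lemma 3 and Lemma 2.\fin

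{\bf Theorem 4.} {\it There is a nonpolyhedral ordering cone $K\subseteq\R^3$ such that $q_K(n)\leq3n^2+10n+2$ for all $n$.}\medskip

{\bf Proof.} The proof uses a rapidly decreasing sequence, in the spirit of \cite{BM}. For a problem with $n$ variables and $I\subseteq\{1,\dots,n\}$, let $Z_I$ be the polyhedron of those $u\in\R^2$ for which $c=L^T(1,u)$ satisfies the right-hand side of \eqref{CS}. It depends on $A$ only through its row space, so we may take $A\in\R^{n\times n}$. Then $(L,A)$ has $\nu=n^2+3n$ entries.

Let $T$ consist of the first coordinates of all vertices and the slopes of all nonvertical one-dimensional faces of the sets $Z_I$. By Fourier--Motzkin elimination, each $Z_I$ is defined by some members of a fixed finite family of inequalities whose coefficients are polynomials in $(L,A)$. By Cramer's rule, there is therefore a finite family ${\cal R}_n$ of rational functions in $\nu$ variables, depending only on $n$, whose values at $(L,A)$ include $T$.

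We claim that there is $H_n\geq2$, depending only on $n$, such that $T$ never contains numbers $e^{-\eta_0},\dots,e^{-\eta_\nu}$ with
\begin{equation}\label{chain}
\eta_0\geq H_n,\qquad\eta_{i+1}\geq H_n\eta_i\quad(0\leq i<\nu).
\end{equation}
Indeed, any $\nu+1$ members of ${\cal R}_n$ are algebraically dependent. Fix a nonzero polynomial relation for each of the finitely many tuples, and let $\kappa$ bound the degrees of these relations. Evaluate two distinct monomials of a relation at $(e^{-\eta_0},\dots,e^{-\eta_\nu})$, and let $i$ be the last index at which their exponents differ. For large $H_n$, the logarithms of the two values differ by at least $\eta_i-\kappa(\eta_0+\dots+\eta_{i-1})\geq H_n/2$. If $H_n$ is large enough, one term of the relation thus exceeds in absolute value the sum of all others. This is impossible, and the claim follows. We may assume that $H_n$ is nondecreasing in $n$.

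Put $w_1=1$, $w_{j+1}=H_jw_j+1$ and $\varepsilon_j=e^{-w_j}$. Let $a_j=(\varepsilon_j,\varepsilon_j^2)$ and $a_\infty=(0,0)$, and let $B$ be the convex hull of all these points. It is compact, has interior points and has infinitely many extreme points. So $K^*=\R_+(\{1\}\times B)$ defines a nonpolyhedral ordering cone $K$.

Given a problem with $n$ variables, put
$$J=\{1,\dots,n+1,\infty\}\cup\{j\geq n+2:\ T\cap[\varepsilon_{j+1},2\varepsilon_{j-1}]\neq\emptyset\}$$
and $B_J=\conv\{a_j:j\in J\}$. If $e^{-\eta}\in[\varepsilon_{j+1},2\varepsilon_{j-1}]$, then $H_{j-2}w_{j-2}\leq\eta\leq w_{j+1}$. Hence $\nu+1$ members of the second set in one residue class modulo $3$ would give \eqref{chain}. It follows that $|J|\leq n+2+3\nu=3n^2+10n+2$.

We show that every $Z_I$ meeting $\inte B$ also meets $\inte B_J$. This is clear if $Z_I\supseteq\inte B$. Otherwise a vertex or a one-dimensional face of $Z_I$ meets $\inte B$.

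Suppose first that a vertex $(\xi,\zeta)$ lies in $\inte B$. Then $\xi\in T$, so $j,j+1\in J$ whenever $\varepsilon_{j+1}\leq\xi\leq\varepsilon_j$. The lower boundaries of $B$ and $B_J$ therefore agree near $\xi$. Both upper boundaries equal $[a_\infty,a_1]$. Thus the vertex lies in $\inte B_J$.

If no vertex lies in $\inte B$, then $Z_I$ contains the whole nonempty intersection of $\inte B$ with a line that is vertical or has a slope $\mu\in T$. This line is a level set of the function $\xi$ or $\zeta-\mu\xi$, respectively. The extrema of this function over $B$ are attained at $a_1$ or $a_\infty$, except possibly for the minimum when $\mu>0$. That minimum is attained at an $a_j$ with $\varepsilon_j$ nearest to $\mu/2$. Here $j=1$ or $\varepsilon_{j+1}\leq\mu/2\leq\varepsilon_{j-1}$, so $j\in J$. The function thus has the same range on $B_J$ as on $B$, and the line meets $\inte B_J$.

By Lemma 1 and \eqref{CS}, a feasible point with support $I$ is efficient for $(P)$ exactly when $Z_I$ meets $\inte B$. It is efficient for the Pareto problem with objectives $(1,a_j)^TLx$, $j\in J$, exactly when $Z_I$ meets $\inte B_J$. Hence $q(P)\leq|J|$.\fin

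\section{Comparisons to cones described with auxiliary variables}

A cone with many facets may have a short description in a larger space. An \textit{$r$-description of size $s$} of a set $S$ is a representation
$$S=\{y:\ \exists z\in(\Sy^r_+)^s\mbox{ such that }Ey+Fz=g\},$$
where $E$ and $F$ are linear maps. For $r=1$ this is a linear system with $s$ inequalities and any number of equations. The case $r=2$ covers second-order cone constraints.

A \textit{replacement} for $(P)$ is a pair $(L',K')$, consisting of a matrix $L'$ and an ordering cone $K'$ in a space of any finite dimension, such that
$$\Eff({\cal A},L',K')=\Eff({\cal A},L,K).$$
The feasible set is kept, and the auxiliary variables occur only in the description of $K'$. We will use the following standard consequence of conic duality.\medskip

{\bf Lemma 5.} {\it If a convex cone has an $r$-description of size $s$, then its dual cone has one of size $s+1$.}\medskip

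{\bf Proof.} Replace $(\Sy^r_+)^s$ by its smallest face $\Gamma$ containing all $z$ that occur in the description, and restrict $F$ to the span of $\Gamma$. The cone $\Gamma$ is a product of at most $s$ semidefinite cones of order at most $r$, and it is self-dual in its span. Some feasible $z$ lies in its relative interior. By conic duality, $\lambda$ is nonnegative on the described cone if and only if
$$\lambda=E^T\eta,\qquad-F^T\eta\in\Gamma,\qquad g^T\eta\geq0$$
for some $\eta$. The triples $(E^T\eta,-F^T\eta,g^T\eta)$ form a linear subspace, and semidefinite cones of smaller order are linear sections of $\Sy^r_+$. This gives the required description.\fin

{\bf Theorem 5.} {\it Let $K$ be the Lorentz cone, and let $L$, $A$, $b$ be rational with total encoding length $\sigma$. Then $(P)$ has a replacement $(L,K')$ in which $K'$ has a $1$-description of size polynomial in $\sigma$.}\medskip

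{\bf Proof.} Define $Z_I\subseteq\R^{k-1}$ as in the proof of Theorem 4. A feasible point with support $I$ is efficient exactly when $Z_I$ meets the open unit ball. Being a projection of a rational polyhedron, $Z_I$ is defined by inequalities that each have encoding length polynomial in $\sigma$ \cite[Theorem 10.2]{Sc}. If $Z_I\neq\emptyset$, its point $u_I$ of least norm is the least norm solution of at most $k-1$ of the corresponding equations. So $u_I$ is rational and has polynomial encoding length. Hence there is $\varepsilon\in(0,1/2]$, with $\log(1/\varepsilon)$ polynomial in $\sigma$, such that $\|u_I\|<1$ implies $(1+\varepsilon)\|u_I\|<1$ for all $I$.

By \cite{BN}, after rescaling the first coordinate, there is a polyhedral cone $\Lambda$ with a $1$-description of size $O(k\log(1/\varepsilon))$ such that
$$\{(\tau,u):(1+\varepsilon)\|u\|\leq\tau\}\subseteq\Lambda\subseteq K=K^*.$$
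Then $K'=\Lambda^*$ is an ordering cone. The set $(K')^{*0}=\inte\Lambda$ is contained in $K^{*0}$, and it contains $(1,u_I)$ whenever $\|u_I\|<1$. The assertion follows from Lemma 1 and Lemma 5.\fin

To obtain lower bounds we need a feasible set that controls all linear objectives at once. Fix an integer $N\geq1000$ and put $h=1/N$. Let ${\cal G}$ be the grid $(h\mathbb Z)^2\cap[-2,2]^2$, and call its closed squares of side $h$ \textit{cells}. As in the usual construction of Delaunay subdivisions by lifting to a paraboloid, consider
$$R=\{(y_0,y_1,y_2)\in\R^3:\ y_0\leq9,\ \ y_0+\xi y_1+\zeta y_2+\xi^2+\zeta^2\geq0\ \ \forall(\xi,\zeta)\in{\cal G}\}.$$
This is a polytope, because on it $0\leq y_0\leq9$ and $|y_1|,|y_2|\leq y_0+1$.

Let $K$ be an ordering cone, $e_0\in\inte K$ and $e_1,\dots,e_p\in\R^k$. Assume that the compact convex set
$$Z=\{(\lambda^Te_1,\dots,\lambda^Te_p):\ \lambda\in K^*,\ \lambda^Te_0=1\}$$
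lies in $[-1,1]^p$, and that the first coordinate takes both values $0$ and $1$ on $Z$. Consider the problem
$$(P_N)\hspace{0.3cm}\Min_{y^1,\dots,y^p\in R}\ \sum_{i=1}^p\big(y^i_0e_0+y^i_1e_1+y^i_2e_i\big).$$
In standard form it has $p((4N+1)^2+1)$ variables. Call two subsets of $\R^p$ \textit{$\delta$-close} if every point of either set is within distance $\delta$, in the maximum norm, of some point of the other.\medskip

{\bf Theorem 6.} {\it Let $W\subseteq\R^{3p}$ be convex and invariant under multiplication by positive numbers, and assume that $\Opt(W)$ is the efficient set of $(P_N)$. Then there is a linear map $\pi:\R^{3p}\to\R\times\R^p$ such that, for every set $W'$ with $W\subseteq W'\subseteq\cl W$, the set $S=\{w:(1,w)\in\pi(W')\}$ is $150h$-close to $Z$.}\medskip

{\bf Proof.} We first describe the relevant vertices of $R$. For a cell $Q=[a,a+h]\times[a',a'+h]$ define $y^Q$ by the polynomial identity
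$$y^Q_0+\xi y^Q_1+\zeta y^Q_2+\xi^2+\zeta^2=(\xi-a)(\xi-a-h)+(\zeta-a')(\zeta-a'-h).$$
On ${\cal G}$ the right-hand side is nonnegative and vanishes exactly at the corners of $Q$. Also $y^Q_0\leq8$. So $y^Q$ is a vertex of $R$, and it is optimal exactly for the cost vectors in $\R_+(\{1\}\times Q)$.

These cones cover a neighborhood of $\{1\}\times[-1,1]^2$. A vertex that is optimal for $(1,\xi,\zeta)$ with $(\xi,\zeta)\in[-1,1]^2$ is the only minimizer for some arbitrarily close cost vectors. It therefore equals $y^Q$ for some cell $Q$, and this cell contains $(\xi,\zeta)$.

Let $Z^0$ be the dense subset of $Z$ given by the weights $\lambda\in K^{*0}$. By Lemma 1, $(y^1,\dots,y^p)$ is efficient if and only if there is $u\in Z^0$ such that each $y^i$ is optimal for $(1,u_1,u_i)$. Write cost vectors in blocks as $c=(c^1,\dots,c^p)$. We say that $c$ \textit{matches} $u$ if, for all $i$,
$$c^i=\alpha_i(c)\big(1,\beta_i(c),\gamma_i(c)\big),\qquad\alpha_i(c)>0,\quad|\beta_i(c)-u_1|\leq h,\quad|\gamma_i(c)-u_i|\leq h.$$

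Every $c\in W$ matches some $u\in Z^0$. Indeed, any $c$-optimal vertex of the feasible set is efficient. So it has the form $(y^{Q_1},\dots,y^{Q_p})$, with $(u_1,u_i)\in Q_i$ for some $u\in Z^0$, and then $c^i\in\R_+(\{1\}\times Q_i)$. Moreover $c^i\neq0$, since otherwise we could choose an optimal vertex with $y^i_0=9$.

Conversely, every $u\in Z^0$ is matched by some $c\in W$. To see this, choose cells $Q_i\ni(u_1,u_i)$. The vertex $(y^{Q_1},\dots,y^{Q_p})$ is efficient, hence optimal for some $c\in W$, and this $c$ matches $u$.

Thus $c\mapsto(\gamma_i(c))_i$ maps $W$ onto a set close to $Z$. Its components have different denominators $\alpha_i$, and we now show that these are almost proportional. Put $\rho_i=\alpha_i/\alpha_1$. Take $c,c'\in W$ with $|\beta_1(c)-\beta_1(c')|\geq1/4$, scaled so that $\alpha_1(c)=\alpha_1(c')=1$. Then $c+c'\in W$, and with $\theta=\rho_i(c)/(\rho_i(c)+\rho_i(c'))$ we have
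$$\beta_1(c+c')=\tfrac12\beta_1(c)+\tfrac12\beta_1(c'),\qquad\beta_i(c+c')=\theta\beta_i(c)+(1-\theta)\beta_i(c').$$
Since $|\beta_i-\beta_1|\leq2h$ on all of $W$, it follows that $|\theta-\frac12|\,|\beta_1(c)-\beta_1(c')|\leq4h$. Hence $|\theta-\frac12|\leq16h$, that is,
\begin{equation}\label{ratio}
\kappa^{-1}\leq\frac{\rho_i(c)}{\rho_i(c')}\leq\kappa,\qquad\mbox{where }\kappa=\frac{1+32h}{1-32h}.
\end{equation}

By the assumption on the first coordinate, there are $c^-,c^+\in W$ with $\beta_1(c^-)\leq2h$ and $\beta_1(c^+)\geq1-2h$. Inequality \eqref{ratio} applies to this pair. It also applies to any $c\in W$ together with at least one of $c^-$ and $c^+$. Using $h\leq10^{-3}$, we obtain
$$\Big|\frac{\rho_i(c)}{\rho_i(c^-)}-1\Big|\leq\kappa^2-1\leq137h\quad\forall c\in W.$$
With $c^i=(c^i_0,c^i_1,c^i_2)$, define
$$\pi(c)=\Big(c^1_0,\ \frac{c^1_2}{\rho_1(c^-)},\ \dots,\ \frac{c^p_2}{\rho_p(c^-)}\Big).$$
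If $c\in W$ matches $u\in Z^0$, then $\pi(c)=\alpha_1(c)(1,w)$ with $w_i=\gamma_i(c)\rho_i(c)/\rho_i(c^-)$, and
$$|w_i-u_i|\leq h+137h(1+h)\leq140h.$$
As $Z^0$ is dense in $Z$, every point of $Z$ is within $150h$ of a point of $S$. Every point of $S$ is a limit of points $w$ of the above form, so it is within $140h$ of the compact set $Z$.\fin

We combine this theorem with two known lower bounds. The \textit{nonnegative rank} of a matrix is the least number of nonnegative rank one matrices having it as their sum. Let $D$ be the set of matrices of trace $1$ in $\Sy^d_+$, and let $D_0=D-I_d/d$.\medskip

{\bf Lemma 6.} {\it There is an absolute constant $\omega>0$ such that the following holds for all sufficiently large $d$.

(i) {\rm (cf. \cite{BFPS})} The matrix with entries $1+(1-a^Ta')^2$, indexed by $a,a'\in\{0,1\}^d$, has nonnegative rank at least $2^{\omega d}$.

(ii) {\rm (cf. \cite{SP})} Let $1\leq r\leq d$. If $D_0\subseteq S\subseteq2D_0$ and $S$ is a linear image of an affine section of $(\Sy^r_+)^s$, then $s\geq\omega\exp(\omega\min\{\sqrt d,d/r\})$.}\medskip

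Part (ii) applies to $r$-descriptions. Indeed, boundedness of $S$ forces $E$ to be injective, so $y$ is an affine function of $z$. The affine section in question misses the origin, because $S$ is bounded and not a single point. Hence this function can be taken linear.\medskip

{\bf Theorem 7.} {\it For every sufficiently large $d$ there is a problem $(P)$ with ordering cone $\Sy^d_+$, rational data, bounded feasible set and $O(d^8)$ variables such that every replacement $(L',K')$ has the following properties.

(i) Every $1$-description of $K'$ has size $2^{\Omega(d)}$.

(ii) For $1\leq r\leq d$, every $r$-description of $K'$ has size at least $\omega\exp(\omega\min\{\sqrt d,d/r\})-1$. This is superpolynomial in $d$ if $r=o(d/\log d)$.}\medskip

{\bf Proof.} Equip the symmetric matrices with the trace inner product, and denote the matrix units by $E_{ij}$. Let $e_0=I_d$ and $p=d(d+1)/2$. Let $e_1,\dots,e_p$ be the matrices $(E_{ij}+E_{ji})/2$, $i\leq j$, starting with $e_1=E_{11}$. Identifying a symmetric matrix with the list of its entries on and above the diagonal, we have $Z=D$, and the assumptions on $Z$ hold. We take $(P_N)$ with $N=300d^3$. It has $O(d^8)$ variables.

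Let $(L',K')$ be a replacement, and let $K'$ have an $r$-description of size $s$. A linear function of the slack variables is an affine function of $(y^1,\dots,y^p)$, and additive constants do not affect efficiency. So we may regard $L'$ as a linear map on $\R^{3p}$. By Lemma 1, Theorem 6 applies to $W=(L')^T(K')^{*0}$ and $W'=(L')^T(K')^*$. It yields a convex set $S$ of symmetric matrices that is entrywise $\delta$-close to $D$, where $\delta=1/(2d^3)$. By Lemma 5, $S$ has an $r$-description of size $s+1$.

(i) Let $r=1$. The set $S'=S+[-\delta,\delta]^p$ contains $D$ and has a $1$-description of size $s'=s+1+2p$. Every $X\in S'$ differs entrywise by at most $d^{-3}$ from a positive semidefinite matrix. For $a\in\{0,1\}^{d-2}$ and $v_a=(1,-a,0)\in\R^d$ it follows that
\begin{equation}\label{valid}
1+d\,v_a^TXv_a\geq0\quad\forall X\in S'.
\end{equation}
For $a'\in\{0,1\}^{d-2}$ the matrix
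$$X_{a'}=\frac1d\Big((1,a',0)(1,a',0)^T+\big(d-1-\|a'\|^2\big)E_{dd}\Big)$$
belongs to $D$. At $X_{a'}$ the left-hand side of \eqref{valid} equals $1+(1-a^Ta')^2$.

We now use the factorization argument of Yannakakis \cite{Ya}. By Farkas' lemma, on the solutions $(X,z)$ of the system describing $S'$ the left-hand side of \eqref{valid} equals $\mu_a^Tz+\tau_a$, for some $\mu_a\in\R^{s'}_+$ and $\tau_a\geq0$. Choose a vector $z_{a'}\in\R^{s'}_+$ corresponding to each $X_{a'}$. Then $1+(1-a^Ta')^2=\mu_a^Tz_{a'}+\tau_a$ for all $a$ and $a'$. Lemma 6(i) gives $s+2p+2\geq2^{\omega(d-2)}$.

(ii) Let $S_0$ be the orthogonal projection of $S$ onto the matrices of trace zero. The projection of $D$ is $D_0$. A symmetric matrix with entries bounded by $\delta$ projects to a matrix of operator norm at most $2d\delta=d^{-2}$. The set $D_0$ contains all symmetric matrices of trace zero and operator norm at most $1/d$. Therefore
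$$S_0\subseteq(1+1/d)D_0\qquad\mbox{and}\qquad D_0\subseteq S_0+(1/d)D_0.$$
Comparing support functions in the second inclusion gives $(1-1/d)D_0\subseteq\cl S_0$. A convex set contains the relative interior of its closure, so $D_0\subseteq\frac32S_0\subseteq2D_0$ for $d\geq4$. Since $\frac32S_0$ has an $r$-description of size $s+1$, Lemma 6(ii) completes the proof.\fin

{\it Remark 2.} The examples also limit how far the dual $(D)$ can be simplified. Suppose that the constraint $\lambda\in K^{*0}$ is replaced by $\lambda\in\Lambda$, for a polyhedron $\Lambda\subseteq K^{*0}$, and that every efficient value of $(P)$ is still a value of the dual. If $x$ and $(\lambda,U,v)$ are feasible and $Lx=Ub+v$, then $x\in\Opt(L^T\lambda)$. So $\Opt(L^T\Lambda)$ is the efficient set.

In the example of Theorem 2, a polytope $\Lambda$ must then have at least $2^\ell$ vertices. Indeed, each $Lv_j$ has a nonpositive inner product with some vertex of $\Lambda$, and no vertex serves two indices $j$. In the example of Theorem 7, every $1$-description of $\Lambda$ has size $2^{\Omega(d)}$. For this, repeat the proof with $W$ the set of positive multiples of the elements of $L^T\Lambda$ and $W'=\cl W$. The set $W'$ is described by homogenizing the system for $\Lambda$, which adds one inequality.

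\section{Conclusions}

By the theorem of Bo\c t, Grad and Wanka, every problem $(P)$ with an efficient solution has the same efficient set as a Pareto problem. We have shown that this reduction is exponential in general. The worst case number of objectives satisfies
$$q_K(n)=O(1)\ \mbox{ for polyhedral }K,\qquad q_K(n)=2^{\Theta(n)}\ \mbox{ for all other semialgebraic }K,$$
while outside the semialgebraic class there is a cone with growth between linear and quadratic. Auxiliary variables in the description of the new cone give a reduction of polynomial size for the Lorentz cone with rational data. For the Loewner order they do not, whichever linear objective is used.

We have not determined the best exponents in Corollary 1 and Theorem 7. Theorem 7 also keeps the feasible set fixed, so it does not cover reformulations whose efficient set merely projects onto that of $(P)$.

\end{document}
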